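# Highly Adaptive Ridge Attains the Minimax Rate without Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Highly adaptive ridge (HAR) is known to converge at the rate $n^{-1/3}(\log n)^{2(p-1)/3}$, in probability at a fixed truth, when the $p$ covariates satisfy a density condition. In this paper we halve the exponent of the logarithm, remove the density condition, and obtain a uniform mean square bound at every sample size. The new rate $n^{-1/3}(\log n)^{(p-1)/3}$ is minimax optimal, including the logarithm. For squared error loss, the worst-case root mean squared error of suitably penalized HAR is asymptotically within a factor $4/3$ of the minimax value in every dimension. The main step is to show that uniform covariates asymptotically maximize the log determinant of the HAR kernel.

## 1 Introduction

A guarantee for a regression method is most useful when it does not depend on how the features are distributed. In tabular data the features are often strongly dependent, and some may be computed from others.

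Highly adaptive ridge (HAR) is a ridge regression on step functions with knots at the data. Schuler et al. (2024) introduced it and proved the $\mathscr L_2$ rate $O_{\mathbb P}(n^{-1/3}(\log n)^{2(p-1)/3})$ for covariates with a bounded density relative to a product measure. They left open uniform rates and a rate for the penalized estimator, and they conjectured minimax optimality up to log factors.

Here we show that HAR attains the faster rate $n^{-1/3}(\log n)^{(p-1)/3}$ uniformly over all covariate distributions, and that no estimator improves on this rate. The earlier proof places the HAR model inside a ball of bounded sectional variation. We work with the spectrum of the HAR kernel instead.

After recalling the estimator, we bound this spectrum and control the effect of taking the knots from the data. We then state upper and lower bounds on the risk and compare them with earlier work. Proofs are in the appendices.

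### 1.1 Notation and Preliminaries

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim\mathbb P$, where $X\in[0,1]^p$ has distribution $\mathbb X$. The empirical distributions are $\mathbb P_n$ and $\mathbb X_n$, and $\mu$ is Lebesgue measure on the cube. For functions on the cube, $\|\cdot\|$ and $\|\cdot\|_n$ are the norms of $\mathscr L_2(\mathbb X)$ and $\mathscr L_2(\mathbb X_n)$. The Euclidean norm is $|\cdot|$.

A loss has the form $\ell(g)(x,y)=\ell_{x,y}(g(x))$, and the truth $f$ minimizes $\mathbb P\ell(g)$. Empirical minimizers are chosen measurably. The letter $C$ denotes a universal constant that may change between lines, and subscripts show any dependence on parameters.

For a Hilbert–Schmidt operator $A$ with singular values $a_1\ge a_2\ge\cdots$ and for $t>0$, let
$$
m_A(t)=\#\{j:a_j\ge 1/t\},\qquad N_A(t)=\sum_j\min(1,t^2a_j^2),\qquad \Lambda_A(t)=\sum_j\log(1+t^2a_j^2).
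$$
These satisfy $m_A\le N_A\le2\Lambda_A$.

## 2 Method

A section is a set $s\subseteq\{1,\dots,p\}$. Let $h(z,x)\in\{0,1\}^{2^p}$ have the components
$$
h_s(z,x)=\prod_{j\in s}1(0<z_j\le x_j).
$$
The HAR basis $H(x)=(h_s(X_i,x))_{i,s}$ has $d=n2^p$ elements. We study both estimators of Schuler et al. (2024), without modification.

The *constrained* estimator $\hat f_n$ minimizes $\mathbb P_n\ell(g)$ over $\{H^\top\beta:|\beta|^2\le M^2/n\}$. The *penalized* estimator, for squared error loss, is $\hat f_{n,\lambda}=H^\top\hat\beta$ with
$$
\hat\beta=\arg\min_\beta\ \sum_i\big(Y_i-H(X_i)^\top\beta\big)^2+\lambda|\beta|^2 .
$$

## 3 Theory

### 3.1 HAR Functions

For a finite measure $\mathbb Q$ on the cube and $\phi\in\mathscr L_2(\mathbb Q;\mathbb R^{2^p})$, define
$$
(\mathbf I_{\mathbb Q}\phi)(x)=\int h(z,x)^\top\phi(z)\,d\mathbb Q(z),\qquad
\mathscr K(\mathbb Q)[M]=\{\mathbf I_{\mathbb Q}\phi:\|\phi\|_{\mathscr L_2(\mathbb Q)}\le M\}.
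$$
We may replace $\phi_s$ by its conditional mean given $z_s$, and set it to zero where a coordinate of $z_s$ vanishes. This preserves $g=\mathbf I_{\mathbb Q}\phi$ and does not increase the norm of $\phi$. The resulting components are the sectional derivatives $dg_s/d\mathbb Q_s$. Thus $\mathscr K(\mathbb X)[M]$ is the ball of HAR functions of Schuler et al. (2024), and $\mathscr K(\mathbb X_n)[M]$ is the model that defines $\hat f_n$. Members of either ball are bounded by $B=2^{p/2}M$.

### 3.2 The Spectrum of the HAR Kernel

Let $T_{\mathbb Q}$ be $\mathbf I_{\mathbb Q}$ viewed as a map into $\mathscr L_2(\mathbb Q)$. We write $a_j(\mathbb Q)$, $m_{\mathbb Q}$, $N_{\mathbb Q}$ and $\Lambda_{\mathbb Q}$ for its spectral quantities. The numbers $a_j(\mathbb X)^2$ are the eigenvalues of the population HAR kernel, and the numbers $n^2a_j(\mathbb X_n)^2$ are those of the Gram matrix. Let
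$$
\Lambda^*(t)=\sup_{\mathbb X}\Lambda_{\mathbb X}(t),
$$
where the supremum is over all probability measures on $[0,1]^p$.

**Proposition 1.** *For fixed $p$, as $t\to\infty$,*
$$
\Lambda^*(t)\sim\Lambda_\mu(t)\sim\frac{t(\log t)^{p-1}}{\pi^{p-1}(p-1)!}.
$$
*Moreover, for all $t>0$ and $\theta\in(0,1]$,*
$$
\Lambda^*(t)\le C_p\,t\,(\log(e+t))^{p-1}\qquad\text{and}\qquad \Lambda^*(t)\le(6/\theta)^p\,t^{1+\theta}.
$$

See Appendix A.1 for the proof. Because empirical distributions are included in the supremum, the proposition bounds the Gram matrix of every sample deterministically.

The idea is that adding a coordinate to a section applies a triangular truncation to the design matrix. Matsaev's weak type theorem (Gohberg and Krein, 1970) and the Calderón operator bounds of Sukochev, Tulenov and Zanin (2019) describe what one truncation does to singular values. Long (2026) gives recent results on related sharp constants. We prove a determinant version of the one-step bounds, which keeps the leading constant when iterated. The factorization norm bound of Matoušek, Nikolov and Talwar (2020) for anchored boxes gives $\Lambda_{\mathbb X_n}(t)\le C_p\,t(\log 2n)^p$, which has one logarithm too many for our purpose.

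### 3.3 Taking the Knots from the Data

Let $\omega_n^2=2^p(\log d)/n$. Let the critical radius $\delta_n=\delta_n(\mathbb X)$ be the unique positive solution of
$$
N_{\mathbb X}(1/\delta)=n\delta^2 .
$$
This is the usual measure of complexity for regression with a *known* kernel (Bartlett, Bousquet and Mendelson, 2005). The intercept gives $a_1(\mathbb X)\ge1$, so $\delta_n\ge n^{-1/2}$.

**Proposition 2.** *For every $\mathbb X$ and $n$, there is a function $\Delta\ge0$ of $X_1,\dots,X_n$ with*
$$
\mathbb E\Delta^4\le C\omega_n^4\qquad\text{and}\qquad\mathbb E\Delta^2\le C_p\,\delta_n^2
$$
*such that the following hold for all $M,M'>0$ and all $f\in\mathscr K(\mathbb X)[M]$.*

1. *Some $f_n\in\mathscr K(\mathbb X_n)[M]$ satisfies $\|f_n-f\|\le M\Delta$.*
2. *Every $g\in\mathscr K(\mathbb X_n)[M']$ satisfies $\big|\,\|g-f\|-\|g-f\|_n\big|\le(M+M')\Delta$.*

See Appendix A.2 for the proof. The first claim resembles the random feature approximation of Bach (2017), but it does not enlarge the radius. The second is in the spirit of the optimistic rates of Srebro, Sridharan and Tewari (2010). It allows the same observations to serve as knots and as evaluation points.

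### 3.4 Convergence Rate

**Assumption 1.** *There are constants $\gamma\ge1$ and $\sigma>0$, and a decomposition*
$$
\ell_{X,Y}(a)-\ell_{X,Y}(f(X))=D(X,a)+Z(X,Y,a),\qquad\mathbb E[Z(X,Y,a)\mid X]=0,
$$
*such that, almost surely, for all $a,a'\in[-B,B]$,*
$$
(a-f(X))^2\le D(X,a)\le\gamma(a-f(X))^2,\qquad |Z(X,Y,a)-Z(X,Y,a')|\le2L\,|a-a'|,
$$
*where $L=L(X,Y)$ satisfies $\mathbb E[L^2\mid X]\le\sigma^2$.*

Squared error loss satisfies the assumption with $\gamma=1$ and $L=|Y-f(X)|$ whenever $\operatorname{Var}(Y\mid X)\le\sigma^2$, so the outcome may be unbounded. Every loss allowed in Theorem 1 of Schuler et al. (2024), including log loss, satisfies it after multiplication by a constant (Lemma B.1).

We express our results through the rate
$$
\rho_n=\left(\frac{M\sigma^2(\log n)^{p-1}}{(3\pi)^{p-1}(p-1)!\;n}\right)^{1/3}.
$$

**Theorem 1.** *Let $\mathbb X$ be any distribution on $[0,1]^p$. Suppose that $f\in\mathscr K(\mathbb X)[M]$ and that Assumption 1 holds. Then, for every $n\ge1$ and $t>0$,*
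$$
\mathbb E\|\hat f_n-f\|^2\le C\left\{\frac{M^2}{t^2}+\frac{\sigma^2\Lambda^*(t)}n+\gamma M^2\omega_n^2\right\}.\tag{1}
$$
*For fixed $p,M,\sigma,\gamma$, the right side at $t=M/\rho_n$ is at most $(C+o(1))\rho_n^2$. For every $n\ge2$,*
$$
\mathbb E\|\hat f_n-f\|^2\le C_{p,M,\sigma,\gamma}\,\min\left\{n^{-2/3}(\log n)^{2(p-1)/3},\ \delta_n(\mathbb X)^2\right\}.\tag{2}
$$

See Appendix B.3 for the proof. In particular, uniformly over $\mathbb P$,
$$
\|\hat f_n-f\|=O_{\mathbb P}\big(n^{-1/3}(\log n)^{(p-1)/3}\big).
$$

The penalized estimator attains the same rate, with an explicit constant.

**Theorem 2.** *Let $\mathbb X$ be any distribution on $[0,1]^p$. Suppose that $\mathbb E[Y\mid X]=f(X)$ with $f\in\mathscr K(\mathbb X)[M]$, and that $\operatorname{Var}(Y\mid X)\le\sigma^2$. For every $n\ge1$ and $\lambda>0$, with $t=n/\sqrt\lambda$,*
$$
\mathbb E\|\hat f_{n,\lambda}-f\|^2\le(1+Ct\omega_n)^4\left\{\frac{M^2}{4t^2}+\frac{\sigma^2\Lambda^*(t)}{2n}\right\}.\tag{3}
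$$
*For fixed $p,M,\sigma$, the right side is $O(\rho_n^2)$ whenever $\lambda\asymp n^{4/3}(\log n)^{2(p-1)/3}$. It is $(3/4+o(1))\rho_n^2$ when $\lambda=n^2\rho_n^2/M^2$.*

See Appendix B.4 for the proof. The first choice of penalty requires no knowledge of $M$, $\sigma$ or $\mathbb X$.

The next result is a matching lower bound. It holds in probability, and therefore also in expectation.

**Theorem 3.** *Fix $p,M,\sigma$. Let $X$ be uniform and $Y\mid X\sim\mathsf N(f(X),\sigma^2)$. Let $c_*=(3/(4\pi^2))^{1/3}\approx0.4236$. For every $c<c_*$,*
$$
\inf_{\tilde f}\ \sup_{f\in\mathscr K(\mu)[M]}\mathbb P\{\|\tilde f-f\|^2>c\,\rho_n^2\}\longrightarrow1,
$$
*where the infimum is over all estimators.*

The proof, in Appendix B.5, adapts the argument of Pinsker (1980). By Theorems 2 and 3, the minimax mean squared error over the model of Theorem 2 lies between $(c_*-o(1))\rho_n^2$ and $(3/4+o(1))\rho_n^2$. Since $(3/(4c_*))^{1/2}<4/3$, penalized HAR is asymptotically within a factor $4/3$ of minimax in root mean squared error, for every $p$, $M$ and $\sigma$.

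#### Comparison to Earlier Rates for HAR

Theorem 1 improves Theorem 1 of Schuler et al. (2024) in four ways.

- The exponent of the logarithm is halved.
- The density condition is removed. That condition fails whenever an atomless feature is a function of the other features.
- The bound is uniform, nonasymptotic and in mean square.
- The truth may lie on the boundary of the ball of radius $M$.

García Meixide et al. (2026) obtain the earlier rate for a principal component version of HAR, with a density bounded above and away from zero. They and Wang et al. (2026) compute the spectrum for $p=1$. For $p\ge2$, García Meixide et al. bound it through the Frobenius norm, which gives $m_{\mathbb X_n}(t)=O(t^2)$. Proposition 1 reduces this to $O(t(\log t)^{p-1})$.

#### Comparison to Mixed Sobolev Kernel Ridge

The exponent $(p-1)/3$ is familiar from fixed tensor product kernels (Lin, 2000), and Kalogridis (2026) treats such kernels under general convex losses. Liu, Li and Li (2023) give a lower bound of this order in expectation. These regression results assume a density bounded above and away from zero, which makes the spectrum comparable to a product of one-dimensional spectra. No such comparison is available for a general $\mathbb X$ or for the random kernel of HAR. Propositions 1 and 2 take its place.

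#### Comparison to Highly Adaptive Lasso

For empirical risk minimization over a sectional variation ball, Bibaut and van der Laan (2019) obtain the log exponent $2(p-1)/3$ under a bounded density. Fang, Guntuboyina and Sen (2021) obtain $(2p-1)/6$ on a lattice. Those results concern a larger function class, and both exponents exceed $(p-1)/3$ when $p\ge2$.

### 3.5 Rates at a Fixed Covariate Distribution

The bound (2) also shows that constrained HAR adapts to easier covariate distributions. For example, $\delta_n^2\le K/n$ if $\mathbb X$ has $K$ support points.

To assess this adaptation, consider either Gaussian errors with squared error loss, or a binary outcome with log-odds $f$ and log loss. Let $\mathcal R_n(\mathbb X)$ be the supremum of $\mathbb E\|\hat f_n-f\|^2$ over $f\in\mathscr K(\mathbb X)[M]$. Let $\mathcal R_n^*(\mathbb X)$ be the minimax risk over the same ball, among estimators that know $\mathbb X$.

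**Theorem 4.** *In either model, there is a constant $c>0$, depending only on $M$ and the Gaussian error variance, such that for all $p$, $\mathbb X$ and $n$,*
$$
\mathcal R_n^*(\mathbb X)\ge c\,\max_k\min\{a_k(\mathbb X)^2,\ k/n\}.\tag{4}
$$
*Moreover:*

1. *If $\mathbb X$ dominates a positive multiple of Lebesgue measure on some open box, then $\mathcal R_n(\mathbb X)\asymp\mathcal R_n^*(\mathbb X)\asymp n^{-2/3}(\log n)^{2(p-1)/3}$.*
2. *If $a_j(\mathbb X)\asymp j^{-\alpha}(\log j)^{\alpha'}$ for some $\alpha,\alpha'$, then $\mathcal R_n(\mathbb X)\asymp\mathcal R_n^*(\mathbb X)\asymp\delta_n^2$.*
3. *For every $\mathbb X$, $\liminf_n\mathcal R_n(\mathbb X)/\mathcal R_n^*(\mathbb X)$ is at most a constant that does not depend on $\mathbb X$.*

See Appendix B.6 for the proof. By the last claim, there is no covariate distribution at which another estimator has worst-case risk $o(\mathcal R_n(\mathbb X))$.

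**Growing Dimension.** Keep $M,\sigma,\gamma$ fixed and let $p=o(\log n)$. Take $t=n^{1/3}$ in (1), and apply the last bound of Proposition 1 with $\theta$ arbitrarily small. This gives $\mathbb E\|\hat f_n-f\|^2\le n^{-2/3+o(1)}$ uniformly over $\mathbb X$.

This range of $p$ cannot be enlarged. If $X=(U,1,\dots,1)$ with $U$ uniform, then $2^{p-1}$ sections each act as univariate integration, so $a_k\ge2^{(p-1)/2}/(\pi k)$. At $k=\lceil(2^pn)^{1/3}\rceil$, the bound (4) is at least a constant times $2^{p/3}n^{-2/3}$.

## 4 Discussion

HAR needs no condition on the covariates to attain the optimal worst-case rate for its function class. Dependence among features cannot raise the log determinant of its kernel above the value for uniform features, to leading order. Taking the knots from the data adds only a lower-order error.

Three questions remain open here. We have not located the minimax constant within $[c_*,3/4]$. For a fixed covariate distribution with an irregular spectrum, Theorem 4 gives optimality only along a subsequence of sample sizes. Finally, our penalties are deterministic, so we do not cover the leave-one-out tuning used in practice.

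## Appendix A: The HAR Kernel and Its Empirical Version

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms.

### A.1 Proof of Proposition 1

Give the rows of a real matrix $A$ real labels $x_i$ and its columns real labels $z_k$. The corresponding *truncation* $A^\triangle$ has entries $A_{ik}1(z_k\le x_i)$. Clearly $\|A^\triangle\|_{\rm HS}\le\|A\|_{\rm HS}$.

**Lemma A.1.** *For all $t>0$, $\Lambda_{A^\triangle}(t)\le t\|A\|_{\rm tr}$.*

*Proof.* We evaluate the determinant with the Kalman filter. By scaling, take $t=1$, and sort the rows so that $x_1\le x_2\le\cdots$. The singular value decomposition gives vectors $u_i,v_k$ with $A_{ik}=u_i^\top v_k$ and $\sum_i|u_i|^2=\sum_k|v_k|^2=\|A\|_{\rm tr}$. For independent standard normal variables $W_k$ and $\xi_i$, put
$$
S_i=\sum_{k:\,z_k\le x_i}v_kW_k,\qquad O_i=u_i^\top S_i+\xi_i .
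$$
Let $P_i=\operatorname{Cov}(S_i\mid O_1,\dots,O_{i-1})$ and $q_i=u_i^\top P_iu_i$. The vector $O$ has covariance $I+A^\triangle(A^\triangle)^\top$. Its determinant is the product of the successive conditional variances, so $\Lambda_{A^\triangle}(1)=\sum_i\log(1+q_i)$.

Conditioning also on $O_i$ reduces $P_i$ to
$$
P_i^+=P_i-\frac{P_iu_iu_i^\top P_i}{1+q_i}\succeq0 .
$$
The increment $S_i-S_{i-1}$ is independent of $(S_{i-1},O_1,\dots,O_{i-1})$. Hence $P_i=P_{i-1}^++\operatorname{Cov}(S_i-S_{i-1})$, with $S_0=0$ and $P_0^+=0$. Taking traces and summing over $i$ gives
$$
\sum_i\frac{|P_iu_i|^2}{1+q_i}\le\sum_k|v_k|^2 .
$$
Since $\log(1+q)\le q/\sqrt{1+q}$ for $q\ge0$, the Cauchy–Schwarz inequality yields
$$
\sum_i\log(1+q_i)\le\sum_i|u_i|\frac{|P_iu_i|}{\sqrt{1+q_i}}\le\|A\|_{\rm tr}.\qquad\square
$$

We next use that $\log\det$ is monotone and that, for positive semidefinite $P$ and $P'$,
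$$
\log\det(I+P+P')\le\log\det(I+P)+\log\det(I+P')\le\log\det(I+P)+\operatorname{tr}P'.\tag{5}
$$

**Lemma A.2.** *For all $t>0$ and $\varepsilon\in(0,1]$,*
$$
\Lambda_{A^\triangle}(t)\le\frac{(1+\varepsilon)t}{\pi}\int_0^t\frac{\Lambda_A(u)}{u^2}\,du+\frac4\varepsilon\Lambda_A(t).
$$

*Proof.* Let $y_j=ta_j$, where the $a_j$ are the singular values of $A$. Split the singular value decomposition as $A=A_1+A_2$, where $A_1$ collects the terms with $y_j>1$. Then
$$
A^\triangle(A^\triangle)^\top\preceq(1+\varepsilon)A_1^\triangle(A_1^\triangle)^\top+(1+1/\varepsilon)A_2^\triangle(A_2^\triangle)^\top .
$$
By (5) and Lemma A.1,
$$
\Lambda_{A^\triangle}(t)\le(1+\varepsilon)\sum_{y_j>1}y_j+\frac2\varepsilon\sum_{y_j\le1}y_j^2.\tag{6}
$$
Integration by parts gives $t\int_0^t\Lambda_A(u)u^{-2}du=\sum_jJ(y_j)$, where
$$
J(y)=2y\arctan y-\log(1+y^2)\ge0 .
$$
For $y>1$ we have $2y\arctan(1/y)\le2\le3\log(1+y^2)$, and so
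$$
\pi y=2y\arctan y+2y\arctan(1/y)\le J(y)+4\log(1+y^2).
$$
For $y\le1$ we have $y^2\le2\log(1+y^2)$. Substitute these bounds in (6) and use $4(1+\varepsilon)/\pi\le4/\varepsilon$. $\square$

*Proof of Proposition 1.* **Finite support.** Let $\mathbb X$ put mass $w_i$ on finitely many points $x^i$. In orthonormal bases, $T_{\mathbb X}$ is the block row $(A_s)_s$ with
$$
(A_s)_{ik}=\sqrt{w_iw_k}\,h_s(x^k,x^i).
$$
By (5), $\Lambda_{\mathbb X}\le\sum_s\Lambda_{A_s}$. The only nonzero singular value of $A_\emptyset$ is $1$. For $j\notin s$, the matrix $A_{s\cup\{j\}}$ is the truncation of $A_s$ with row labels $x_j^i$ and column labels $x_j^k$, where a column label $0$ is replaced by $2$. This way of handling zeros is from Schuler et al. (2024).

Let $G_k(t)$ be the supremum of $\Lambda_{A_s}(t)$ over $|s|=k$ and over finitely supported distributions. Then $G_k(t)\le t^2$ for all $k$. Also $G_0(t)=\log(1+t^2)\le t$, and $G_1(t)\le t$ by Lemma A.1. Lemma A.2 gives
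$$
G_{k+1}(t)\le\frac{(1+\varepsilon)t}{\pi}\int_0^t\frac{G_k(u)}{u^2}\,du+\frac4\varepsilon G_k(t).\tag{7}
$$

Put $c_k=1/(\pi^{k-1}(k-1)!)$, and suppose that $G_k(t)\le(c_k+o(1))t(\log t)^{k-1}$, as is true for $k=1$. The integral in (7) is then at most $(c_k/k+o(1))(\log t)^k$, because its part over $(0,1)$ is at most $1$. The last term of (7) is of lower order. Letting $t\to\infty$ and then $\varepsilon\to0$ proves the same bound for $k+1$.

Next, $G_0(t)\le\min(t,t^2)\le t^{1+\theta}$. Since $2/(\pi\theta)+4\le5/\theta$, the recursion (7) with $\varepsilon=1$ gives $G_k(t)\le(5/\theta)^kt^{1+\theta}$.

All three upper bounds of the proposition now hold for $\sum_k\binom pkG_k(t)$, which dominates $\Lambda_{\mathbb X}(t)$.

**General $\mathbb X$.** Let $[x]_K$ round each coordinate of $x$ up to a multiple of $1/K$. Then $h([z]_K,[x]_K)\to h(z,x)$ for all $z,x$. By dominated convergence, the operators with these kernels converge to $T_{\mathbb X}$ in Hilbert–Schmidt norm, so their singular values converge. Their nonzero singular values are those belonging to the finitely supported law of $[X]_K$. Fatou's lemma gives $\Lambda_{\mathbb X}\le\sum_k\binom pkG_k$.

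**Uniform $\mathbb X$.** The block of $T_\mu$ for the full section is the $p$-fold tensor power $V$ of univariate integration. For $j\in\mathbb N^p$, its singular values and left singular functions are
$$
b_j=\prod_{l=1}^p\frac1{\pi(j_l-1/2)},\qquad u_j(x)=\prod_{l=1}^p\sqrt2\sin\big(\pi(j_l-1/2)x_l\big).
$$
Their counting function has the classical asymptotics (see Karol', Nazarov and Nikitin, 2008)
$$
m_V(t)\sim c_p\,t(\log t)^{p-1}/\pi.\tag{8}
$$
Indeed, the count $m^{(p)}$ in dimension $p$ satisfies $m^{(1)}(t)\sim t/\pi$ and $m^{(p+1)}(t)=\sum_{i\ge1}m^{(p)}(t/(\pi(i-1/2)))$. Comparing this sum with an integral gives (8) by induction.

In particular, $m_V(vt)/m_V(t)\to v$ for every $v>0$. Therefore
$$
\frac1{m_V(t)}\sum_j\psi\Big(\frac1{tb_j}\Big)\longrightarrow\int_0^\infty\psi(v)\,dv\tag{9}
$$
for every bounded, piecewise continuous $\psi$ with compact support in $(0,\infty)$. The function $\log(1+v^{-2})$ has integral $\pi$. Applying (9) to its restrictions to compact intervals gives $\Lambda_\mu(t)\ge\Lambda_V(t)\ge(c_p-o(1))t(\log t)^{p-1}$. $\square$

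### A.2 Proof of Proposition 2

We start with a monotonicity property. Suppose that $\mathbb Q_1,\mathbb Q_2\le\mathbb Q$, and let $w=d\mathbb Q_1/d\mathbb Q\le1$. Then $\mathbf I_{\mathbb Q_1}\phi=\mathbf I_{\mathbb Q}(w\phi)$ and $\|w\phi\|_{\mathscr L_2(\mathbb Q)}\le\|\phi\|_{\mathscr L_2(\mathbb Q_1)}$. Hence $\mathscr K(\mathbb Q_1)[M]\subseteq\mathscr K(\mathbb Q)[M]$. Also, the singular values of $\mathbf I_{\mathbb Q_1}$, as a map into $\mathscr L_2(\mathbb Q_2)$, are at most those of $T_{\mathbb Q}$.

From now on, $X_1',\dots,X_n'$ is a second, independent sample from $\mathbb X$, with empirical distribution $\mathbb X_n'$ and norm $\|\cdot\|_n'$. Put $\mathbb Q=\mathbb X+\mathbb X_n+\mathbb X_n'$.

**Lemma A.3.** *If $0<t\le\sqrt n$, then $\mathbb EN_{\mathbb X_n}(t)\le\mathbb EN_{\mathbb Q}(t)\le C2^pN_{\mathbb X}(t)$.*

*Proof.* The first inequality is monotonicity. Let $k=m_{\mathbb X}(t)$ and $\tau=\sum_{j>k}a_j(\mathbb X)^2$, so that $N_{\mathbb X}(t)=k+t^2\tau$. Let $e_1,\dots,e_k$ be Borel versions of the leading right singular functions of $T_{\mathbb X}$, let $g_j=\mathbf I_{\mathbb X}e_j$, and set
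$$
r(z,x)=h(z,x)-\sum_{j\le k}e_j(z)g_j(x).
$$
Then $\iint|r|^2\,d\mathbb X\,d\mathbb X=\tau$. Bessel's inequality gives $\sum_jg_j(x)^2\le2^p$ at every $x$. By Cauchy–Schwarz,
$$
\int|r(x,x)|^2\,d\mathbb X(x)\le2^{p+1}\Big(1+\int\sum_{j\le k}|e_j|^2\,d\mathbb X\Big)=2^{p+1}(k+1).
$$
The kernel $h-r$ has rank at most $k$. By the Eckart–Young theorem, $N_{\mathbb Q}(t)\le k+t^2\iint|r|^2\,d\mathbb Q\,d\mathbb Q$. Separating the $2n$ terms that pair an observation with itself, we obtain
$$
\mathbb EN_{\mathbb Q}(t)\le k+9t^2\tau+2^{p+2}(k+1)\,t^2/n .
$$
Finally, $t^2/n\le\min(1,t^2)\le N_{\mathbb X}(t)$ because $a_1(\mathbb X)\ge1$. Thus $(k+1)t^2/n\le2N_{\mathbb X}(t)$. $\square$

**Lemma A.4.** *Let $U_i,U_i'$, $i\le n$, be fixed positive semidefinite operators of rank at most $2^p$ and norm at most $\kappa=3\cdot2^p$. For independent uniform signs $\epsilon_i$, put*
$$
S=\frac1n\sum_i(U_i+U_i'),\qquad E=\frac1n\sum_i\epsilon_i(U_i-U_i'),\qquad S_\pm=\frac{S\pm E}2,
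$$
*and let $\Gamma=\sup_{|v|\le1}|\langle v,S_+v\rangle^{1/2}-\langle v,S_-v\rangle^{1/2}|$. Then $\mathbb E\Gamma^4\le C\omega_n^4$ and, for every $\eta>0$,*
$$
\mathbb E\Gamma^2\le\eta+\frac{4\kappa}n\operatorname{tr}[S(S+\eta)^{-1}].
$$

*Proof.* We may work on the range of $S$, which has dimension at most $2d$. Let $R_\eta=(S+\eta)^{-1/2}$. For $|v|\le1$, put $r^2=\langle v,Sv\rangle\le2\kappa$. The expression inside the supremum is at most $\min\{r,|\langle v,Ev\rangle|/r\}$. If $r^2\ge\eta$, then $|R_\eta^{-1}v|^2\le2r^2$, and so
$$
|\langle v,Ev\rangle|/r\le\min\big\{\sqrt2\,\|R_\eta E\|_{\rm HS},\ 2r\|R_\eta ER_\eta\|_{\rm op}\big\}.\tag{10}
$$

The first bound in (10) gives $\Gamma^2\le\eta+2\|R_\eta E\|_{\rm HS}^2$. Since $(U_i-U_i')^2\preceq2\kappa(U_i+U_i')$, we have $\mathbb EE^2\preceq2\kappa S/n$. This proves the bound on $\mathbb E\Gamma^2$.

For the fourth moment, let $\eta$ range over the values $2^k\kappa/n$ with integers $0\le k\le\log_2(2n)$. There are at most $2n$ of them. If $r^2\ge\kappa/n$, one of them satisfies $\eta\le r^2<2\eta$. The second bound in (10) then gives
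$$
\Gamma^2\le\kappa/n+8F,\qquad F=\max_\eta\ \eta\|R_\eta ER_\eta\|_{\rm op}^2 .
$$
Write $\sqrt\eta\,R_\eta ER_\eta=\sum_i\epsilon_iA_i$. The operators $R_\eta U_iR_\eta$ and $R_\eta U_i'R_\eta$ have norm at most $\kappa/\eta$, so
$$
\sum_iA_i^2\preceq\frac{2\kappa}nR_\eta SR_\eta\preceq\frac{2\kappa}nI .
$$
For symmetric $K\times K$ matrices with $\sum_iA_i^2\preceq\nu I$, Theorem 4.1 of Tropp (2012) states that $\mathbb P\{\|\sum_i\epsilon_iA_i\|_{\rm op}^2\ge u\}\le2Ke^{-u/(2\nu)}$. A union bound gives $\mathbb P\{F\ge u\}\le8nd\,e^{-nu/(4\kappa)}$. Integrating this tail yields $\mathbb EF^2\le C(\kappa\log(8nd)/n)^2\le C\omega_n^4$. $\square$

*Proof of Proposition 2.* For $v\in\mathscr L_2(\mathbb X)$, let $\psi_v(z)=\int h(z,x)v(x)\,d\mathbb X(x)$. Set $\Delta=\max(\Delta_1,\Delta_2)$, where
$$
\Delta_1=\sup_{\|v\|\le1}\big|\,\|\psi_v\|-\|\psi_v\|_n\big|,\qquad
\Delta_2=\sup_{g\in\mathscr K(\mathbb X+\mathbb X_n)[1]}\big|\,\|g\|-\|g\|_n\big| .
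$$
Claim 2 holds because $g-f\in\mathscr K(\mathbb X+\mathbb X_n)[M+M']$, by monotonicity.

For claim 1, let $f_n$ be an $\mathscr L_2(\mathbb X)$ projection of $f$ on the compact convex set $\mathscr K(\mathbb X_n)[M]$. We may assume that $\|f-f_n\|>0$, and we put $v=(f-f_n)/\|f-f_n\|$. The projection maximizes $\langle g,v\rangle$ over this set. By Fubini and Cauchy–Schwarz, that maximum equals $M\|\psi_v\|_n$, and likewise $\langle f,v\rangle\le M\|\psi_v\|$. Hence $\|f-f_n\|=\langle f-f_n,v\rangle\le M\Delta_1$.

It remains to bound the moments. Let $\mathbb E'$ average over the second sample. If a scalar or vector function $g$ does not depend on that sample, then $\|g\|^2=\mathbb E'(\|g\|_n')^2$. The triangle inequality in $\mathscr L_2$ gives
$$
(\|g\|-\|g\|_n)^2\le\mathbb E'(\|g\|_n'-\|g\|_n)^2.\tag{11}
$$
We apply Lemma A.4 with $U_i=U(X_i)$ and $U_i'=U(X_i')$, for the following two choices of $U$.

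- For $\Delta_1$, take $U(z)=\sum_sh_s(z,\cdot)\otimes h_s(z,\cdot)$ on $\mathscr L_2(\mathbb X)$. Then $\langle v,U(z)v\rangle=|\psi_v(z)|^2$. Also $S=AA^*$, where $A$ is $\mathbf I_{\mathbb X_n+\mathbb X_n'}$ as a map into $\mathscr L_2(\mathbb X)$.
- For $\Delta_2$, take $U(x)=h(\cdot,x)\otimes h(\cdot,x)$ on $\mathscr L_2(\mathbb Q;\mathbb R^{2^p})$. Then $\langle\phi,U(x)\phi\rangle=(\mathbf I_{\mathbb Q}\phi)(x)^2$. Also $S=A^*A$, where $A$ is $\mathbf I_{\mathbb Q}$ as a map into $\mathscr L_2(\mathbb X_n+\mathbb X_n')$.

Both choices meet the rank and norm conditions. In both, monotonicity gives $\operatorname{tr}[S(S+t^{-2})^{-1}]\le N_{\mathbb Q}(t)$.

By (11) and the inclusion $\mathscr K(\mathbb X+\mathbb X_n)[1]\subseteq\mathscr K(\mathbb Q)[1]$, each $\Delta_l^2$ is at most $\mathbb E'\Gamma^2$, with $\Gamma$ evaluated at signs that all equal $+1$. Exchanging $X_i$ and $X_i'$ flips the $i$th sign, and it changes neither $\mathbb Q$ nor the law of the two samples. Thus, by Jensen's inequality, $\mathbb E\Delta_l^q\le\mathbb E\Gamma^q$ for $q=2,4$, where the signs are now random.

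Lemma A.4, applied conditionally on the two samples, gives $\mathbb E\Delta_l^4\le C\omega_n^4$ and $\mathbb E\Delta_l^2\le t^{-2}+4\kappa\,\mathbb EN_{\mathbb Q}(t)/n$. At $t=1/\delta_n\le\sqrt n$, the last bound is at most $C_p\delta_n^2$ by Lemma A.3. $\square$

## Appendix B: Proofs of the Rate Results

### B.1 Loss Assumptions

The loss condition of Schuler et al. (2024) requires two things on each ball of right-continuous functions of bounded sectional variation. The loss must be Lipschitz in $g(x)$, uniformly on the support of $\mathbb P$. There must also be positive constants $c_1,c_2$ with
$$
c_1\|g-f\|^2\le\mathbb P[\ell(g)-\ell(f)]\le c_2\|g-f\|^2 .
$$

**Lemma B.1.** *If this condition holds and $f\in\mathscr K(\mathbb X)[M]$, then a positive multiple of $\ell$ satisfies Assumption 1.*

*Proof.* Let $D(x,a)=\mathbb E[\ell_{x,Y}(a)-\ell_{x,Y}(f(x))\mid X=x]$. Let $R$ be the intersection of the cube with a box $\prod_j[u_j,u_j')$. Its indicator is a signed sum of at most $2^p$ functions $1(x\ge z)$, and $f$ has sectional variation at most $B$. So, for $|a|\le2B$, the function $f+a1_R$ is right-continuous with variation at most $(1+2^{p+1})B$. With the constants for that ball,
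$$
c_1a^2\,\mathbb X\{R\}\le\int_RD(x,f(x)+a)\,d\mathbb X(x)\le c_2a^2\,\mathbb X\{R\}.
$$
Finite disjoint unions of such boxes form an algebra that generates the Borel sets. By the monotone class theorem, the display holds for every Borel set $R$. Hence $c_1a^2\le D(x,f(x)+a)\le c_2a^2$ for almost every $x$, simultaneously for rational $a$, and then for all $|a|\le2B$ by continuity.

If $C_0$ is the Lipschitz constant of the loss, the centered loss $Z$ has Lipschitz constant $2C_0$. Thus $\ell/c_1$ satisfies Assumption 1 with $\gamma=c_2/c_1$ and $L=\sigma=C_0/c_1$. $\square$

### B.2 Oracle Approximation

Let $f_n$ be the approximation from Proposition 2. It depends on the data only through the covariates. The two claims of that proposition give
$$
\|f_n-f\|_n\le3M\Delta.\tag{12}
$$

Write $\mathbb E_X$ for expectation given $X_1,\dots,X_n$. Rescale the coefficients as $\phi=n\beta$, with norm $\|\phi\|_*^2=|\phi|^2/n$, so that the HAR constraint is $\|\phi\|_*\le M$. Let $T\phi=(H(X_i)^\top\phi/n)_{i\le n}$, as a map into $(\mathbb R^n,\|\cdot\|_n)$. Its nonzero singular values are those of $T_{\mathbb X_n}$.

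For $t>0$, put $G=(T^*T+t^{-2})^{-1}T^*$ and $S=TG$. The eigenvalues of $S$ are $y_j=t^2a_j^2/(1+t^2a_j^2)$, where $a_j=a_j(\mathbb X_n)$. On $[0,1)$, both $y$ and $2y^2$ are at most $-\log(1-y)$, as a comparison of derivatives shows. Therefore
$$
\operatorname{tr}S\le\min\{N_{\mathbb X_n}(t),\Lambda^*(t)\},\qquad\operatorname{tr}S^2\le\Lambda^*(t)/2.\tag{13}
$$
Finally, $\log(M/\rho_n)\sim(\log n)/3$, so Proposition 1 gives
$$
\sigma^2\Lambda^*(M/\rho_n)/n\sim\rho_n^2.\tag{14}
$$

### B.3 Proof of Theorem 1

We use an offset process, following Liang, Rakhlin and Sridharan (2015). For $g\in\mathscr K(\mathbb X_n)[M]$, let $w_i(g)=Z(X_i,Y_i,f_n(X_i))-Z(X_i,Y_i,g(X_i))$, and put
$$
\Xi=\sup_g\Big\{\frac1n\sum_iw_i(g)-\frac14\|g-f_n\|_n^2\Big\}.
$$
Since $\mathbb P_n\ell(\hat f_n)\le\mathbb P_n\ell(f_n)$, Assumption 1 gives
$$
\|\hat f_n-f\|_n^2\le\gamma\|f_n-f\|_n^2+\tfrac14\|\hat f_n-f_n\|_n^2+\Xi .
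$$
Using $\|\hat f_n-f_n\|_n^2\le2\|\hat f_n-f\|_n^2+2\|f_n-f\|_n^2$ and (12), we obtain
$$
\|\hat f_n-f\|_n^2\le27\gamma M^2\Delta^2+2\Xi.\tag{15}
$$

Given the covariates, the processes $w_i$ are independent and centered. Symmetrization with independent signs $\epsilon_i$ gives
$$
\mathbb E_X\Xi\le2\,\mathbb E_X\sup_g\Big\{\frac1n\sum_i\epsilon_iw_i(g)-\frac18\|g-f_n\|_n^2\Big\}.
$$
We now use the contraction inequality of Meir and Zhang (2003, Lemma 5). It states that if $|w_i(g)-w_i(g')|\le|\tilde w_i(g)-\tilde w_i(g')|$ for all $i,g,g'$, then, for any offset $c(g)$, the expectation over the signs of $\sup_g\{c(g)+\sum_i\epsilon_iw_i(g)\}$ does not decrease when $\tilde w_i$ replaces $w_i$. We apply it given the data, with $\tilde w_i(g)=2L(X_i,Y_i)(g-f_n)(X_i)$.

Put $\zeta_i=\epsilon_iL(X_i,Y_i)$. On the sample, $g-f_n=T\phi$ for some $\phi$ with $\|\phi\|_*\le2M$. For such $\phi$, completing the square gives
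$$
\begin{aligned}
2\langle\zeta,T\phi\rangle_n-\tfrac18\|T\phi\|_n^2
&\le\frac{M^2}{2t^2}+2\langle T^*\zeta,\phi\rangle_*-\tfrac18\langle\phi,(T^*T+t^{-2})\phi\rangle_*\\
&\le\frac{M^2}{2t^2}+8\langle\zeta,S\zeta\rangle_n .
\end{aligned}
$$
The $\zeta_i$ are conditionally independent and centered, with variance at most $\sigma^2$. Hence $\mathbb E_X\Xi\le M^2/t^2+16\sigma^2\operatorname{tr}(S)/n$.

Proposition 2 gives $\|\hat f_n-f\|^2\le2\|\hat f_n-f\|_n^2+8M^2\Delta^2$. Together with (15), this yields
$$
\mathbb E\|\hat f_n-f\|^2\le\frac{4M^2}{t^2}+\frac{64\sigma^2}n\mathbb E\operatorname{tr}S+62\gamma M^2\,\mathbb E\Delta^2.\tag{16}
$$

Now (1) follows from (13) and $\mathbb E\Delta^2\le C\omega_n^2$. The claim at $t=M/\rho_n$ follows from (14) and $\omega_n=o(\rho_n)$.

For the first bound in (2), take $t=n^{1/3}(\log n)^{-(p-1)/3}$ in (1) and apply Proposition 1. For the second, take $t=1/\delta_n$ in (16). Then $\mathbb E\operatorname{tr}S\le C_pn\delta_n^2$ by (13) and Lemma A.3, and $\mathbb E\Delta^2\le C_p\delta_n^2$ by Proposition 2. $\square$

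### B.4 Proof of Theorem 2

Let $\mathbf Y$ be the vector of outcomes. The penalized criterion equals $n\{\|\mathbf Y-T\phi\|_n^2+t^{-2}\|\phi\|_*^2\}$, so its minimizer is $\hat\phi=G\mathbf Y$. Write
$$
\mathbf Y=T\phi_n+e+\xi .
$$
Here $\phi_n$ represents $f_n$ and has $\|\phi_n\|_*\le M$. The vector $e=((f-f_n)(X_i))_i$ has $\|e\|_n\le3M\Delta$ by (12), and $\xi_i=Y_i-f(X_i)$ is the noise. The singular value decomposition of $T$ shows that
$$
\|(I-S)T\|_{\rm op}\le\frac1{2t},\qquad\|GT\|_{\rm op}\le1,\qquad\|G\|_{\rm op}\le\frac t2,\qquad G^*G\preceq t^2S .
$$
Let $r^2$ be the expression in braces in (3). Then $M\le2tr$ and $\sigma^2\Lambda^*(t)/n\le2r^2$.

On the sample, $\hat f_{n,\lambda}-f=-(I-S)(T\phi_n+e)+S\xi$. By (13),
$$
\mathbb E_X\|\hat f_{n,\lambda}-f\|_n^2\le\Big(\frac M{2t}+3M\Delta\Big)^2+\frac{\sigma^2\Lambda^*(t)}{2n}\le(r+3M\Delta)^2 .
$$
Similarly,
$$
(\mathbb E_X\|\hat\phi\|_*^2)^{1/2}\le M+\tfrac32tM\Delta+\sqrt2\,tr .
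$$
Proposition 2 holds for all radii simultaneously, so $\|\hat f_{n,\lambda}-f\|\le\|\hat f_{n,\lambda}-f\|_n+(M+\|\hat\phi\|_*)\Delta$. By Minkowski's inequality,
$$
(\mathbb E_X\|\hat f_{n,\lambda}-f\|^2)^{1/2}\le r+5M\Delta+\sqrt2\,tr\Delta+\tfrac32tM\Delta^2\le r(1+6t\Delta)^2 .
$$
Squaring, taking expectations and using $\mathbb E\Delta^4\le C\omega_n^4$ proves (3).

For both choices of $\lambda$ in the theorem, $t\asymp1/\rho_n$ and $t\omega_n\to0$. The remaining claims follow from Proposition 1 and (14). $\square$

### B.5 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$, and let $b_j$ and $u_j$ be as in Appendix A.1. Put
$$
t=(1-\varepsilon)(6\pi)^{1/3}\frac M{\rho_n},\qquad v_j=\frac1{tb_j},\qquad\mathcal J=\{j:\varepsilon\le v_j<1\}.
$$
By (8), $\sigma^2m_V(t)/n\sim t\rho_n^3/(\pi M)$. Draw $f=\sum_{j\in\mathcal J}\theta_ju_j$ with independent coefficients $\theta_j\sim\mathsf N(0,\tau_j)$, where $\tau_j=\sigma^2(1/v_j-1)/n$.

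We first show that this prior concentrates on the ball. The function $f$ lies in $\mathscr K(\mu)[M]$ whenever $\sum_j\theta_j^2/b_j^2\le M^2$. By (9), this sum has mean
$$
\frac{\sigma^2t^2}n\sum_{j\in\mathcal J}v_j(1-v_j)\le(1+o(1))\frac{t^3\rho_n^3}{6\pi M}=(1+o(1))(1-\varepsilon)^3M^2 .
$$
Its variance is at most $2\sigma^2t^2/n$ times its mean, and so tends to zero. Thus $f\in\mathscr K(\mu)[M]$ with prior probability tending to one.

Next we bound the posterior spread. The posterior of $\theta$ is Gaussian, and its covariance $\Sigma$ satisfies
$$
\Sigma^{-1}=\operatorname{diag}(1/\tau_j)+\frac n{\sigma^2}\big(\langle u_j,u_k\rangle_n\big)_{j,k}.
$$
In particular, $\|\Sigma\|_{\rm op}\le\sigma^2/(n\varepsilon)$. Since $u_j^2\le2^p$ and $|\mathcal J|=o(n)$, Hoeffding's inequality and a union bound show that $\max_{j\in\mathcal J}\|u_j\|_n^2\le1+\varepsilon$ with probability tending to one. On this event, the inequality $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}$ and (9) give
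$$
\operatorname{tr}\Sigma\ge\frac{\sigma^2}{(1+\varepsilon)n}\sum_{j\in\mathcal J}(1-v_j)\sim\frac{(1-\varepsilon)^3}{1+\varepsilon}\,c_*\rho_n^2 .
$$
Choose $\varepsilon$ so that the constant multiplying $\rho_n^2$ exceeds $c$.

For any estimator, Bessel's inequality gives $\|\tilde f-f\|^2\ge\sum_{j\in\mathcal J}(\langle\tilde f,u_j\rangle-\theta_j)^2$. Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean (Anderson, 1955). So the posterior probability of $\|\tilde f-f\|^2\le c\rho_n^2$ is at most the probability of $|W|^2\le c\rho_n^2$, where $W\sim\mathsf N(0,\Sigma)$.

The variable $|W|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. On the event above, Chebyshev's inequality bounds this probability by $O(1/(n\rho_n^2))=o(1)$, uniformly over estimators. Hence the prior average of $\mathbb P\{\|\tilde f-f\|^2>c\rho_n^2\}$ tends to one uniformly over estimators. Removing the $o(1)$ prior mass outside the ball completes the proof. $\square$

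### B.6 Proof of Theorem 4

**The lower bound.** In both models, the Kullback–Leibler divergence between the laws of the sample under $f$ and $g$ is at most $n\|f-g\|^2/(2\sigma_0^2)$. Here $\sigma_0^2$ is the error variance in the Gaussian model, and $\sigma_0=2$ in the binary model.

Fix $k$ with $a_k=a_k(\mathbb X)>0$. Let $u_1,\dots,u_k$ be leading left singular functions of $T_{\mathbb X}$, and put
$$
\eta^2=\min\{M^2a_k^2/k,\ \sigma_0^2/(4n)\}.
$$
For $\theta\in\{-1,1\}^k$, the function $f_\theta=\eta\sum_j\theta_ju_j$ lies in $\mathscr K(\mathbb X)[M]$. Sign vectors that differ in one coordinate give laws with divergence at most $1/2$, and hence with total variation distance at most $1/2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ then has expected Hamming error at least $k/4$ at some $\theta$. Apply this to the signs of $\langle\tilde f,u_j\rangle$. Each wrong sign contributes at least $\eta^2$ to $\|\tilde f-f_\theta\|^2$. So $\mathcal R_n^*\ge k\eta^2/4$, which proves (4).

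Both losses, after scaling, satisfy Assumption 1 with constants that do not depend on $\mathbb X$ or on $f\in\mathscr K(\mathbb X)[M]$. Thus (2) bounds $\mathcal R_n$, and it remains to compare (4) with (2).

**Claim 1.** Monotonicity and a rescaling of the box show that the singular values of $T_{\mathbb X}$ are at least a constant times those of $V$. Take $t=n^{1/3}(\log n)^{-(p-1)/3}$ and $k=m_V(t)$. Then $a_k^2\gtrsim t^{-2}$, and $k/n\asymp t^{-2}$ by (8).

**Claim 2.** Proposition 1 forces $\alpha\ge1$, so $\sum_{j>k}a_j^2\lesssim(k+1)a_{k+1}^2$. Hence $N_{\mathbb X}(t)\lesssim m_{\mathbb X}(t)$ for large $t$. Take $t=1/\delta_n$, which tends to infinity, and $k=m_{\mathbb X}(t)$. Then $a_k^2\ge\delta_n^2$ and $k/n\gtrsim N_{\mathbb X}(t)/n=\delta_n^2$.

**Claim 3.** The function $N_{\mathbb X}$ is continuous and piecewise smooth on $(0,\infty)$, with
$$
tN_{\mathbb X}'(t)=2\big(N_{\mathbb X}(t)-m_{\mathbb X}(t)\big).
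$$
If $m_{\mathbb X}(t)\le N_{\mathbb X}(t)/4$ for all large $t$, then $N_{\mathbb X}(t)\gtrsim t^{3/2}$, which contradicts Proposition 1. So there are arbitrarily large $t\ge1$ with $m_{\mathbb X}(t)>N_{\mathbb X}(t)/4$.

For each such $t$, take $n=\lceil t^2N_{\mathbb X}(t)\rceil\le2t^2N_{\mathbb X}(t)$ and $k=m_{\mathbb X}(t)$. Then $\delta_n\le1/t$, $a_k\ge1/t$ and $k/n\ge1/(8t^2)$. Along these sample sizes, (4) gives $\mathcal R_n^*\ge c\delta_n^2/8$. By (2), the ratio $\mathcal R_n/\mathcal R_n^*$ is therefore bounded there by a constant that does not depend on $\mathbb X$. $\square$
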